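\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Binom}{Binom}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\Ws}{W^{\mathrm{single}}}

\title{The odds add up: optimal binary rating systems\\ with any number of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform can rank items more accurately by asking different users different binary questions. Shan, Sun and Wang recently found the best design when every rating has its own scale, and studied scales shared by several users numerically. We determine the optimum for any number of scales, shared in any proportions, in terms of the single-scale optimum. Under Kendall's $\tau$, the odds $W/(1-W)$ of the best objective $W$ equal the sum of the best odds that the scales can achieve separately. Counting positive ratings attains this value, and no other aggregation rule exceeds it. With $k$ ratings and $\ell$ scales, the optimal error therefore has order $1/\sqrt{k\ell}$, with sharp constant $4/\pi^{3/2}$ as $k/\ell\to\infty$. For general weight functions, we prove that equally shared scales should specialize to disjoint ranges of quality. We also prove that binary search is the best adaptive design for every weight function, which answers a question of Shan, Sun and Wang.
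\end{abstract}

\section{Introduction}

Many online platforms rank items from yes-or-no feedback, and the wording of the question decides how much that feedback reveals. A lenient question separates poor items from acceptable ones, while a strict question separates good items from excellent ones. Garg and Johari~\cite{GJ} model a question by a \emph{rating scale}, a nondecreasing function $\beta$ giving the probability $\beta(\theta)$ that an item of quality $\theta$ is rated positively.

Shan, Sun and Wang~\cite{SSW} showed that a platform gains by using several scales. They proved that one scale can be profitably split into two, and that $k$ scales used for one rating each should be 0-1 step functions. In practice, however, a platform has a few questions and many users. For $\ell$ scales shared among $k$ ratings with $1<\ell<k$, they report numerical solutions, in which the scales appear to specialize. Even the distance between the two extremes was open: their bounds separate the errors of one scale and of $k$ scales by a factor smaller than two. This leads to our question:

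\begin{quote}
\emph{What is the best rating system with a prescribed number of scales, and how much is each additional scale worth?}
\end{quote}

\paragraph{Overview of results.}
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is an exact formula for Kendall's $\tau$. If $\ell$ scales are used for $m_1,\dots,m_\ell$ ratings, the best objective $W$ satisfies
\[
\frac{W}{1-W}=\sum_{i=1}^\ell\frac{\Ws_{m_i}}{1-\Ws_{m_i}},
\]
where $\Ws_m$ is the best objective for one scale and $m$ ratings. An optimal design consists of shifted and compressed copies of optimal single scales. It stays optimal when the platform may also choose the aggregation rule. The value $1-\frac1{k+1}$ obtained from \cite[Theorem~4]{SSW} is the case $m_1=\dots=m_k=1$ with ranking by counts.

\item The best error $1-W$ with $k$ ratings and $\ell$ scales is $\Theta(1/\sqrt{k\ell})$, and it strictly decreases with $\ell$ (Corollary~\ref{cor:rate}). So the true separation between one scale and $k$ scales has order $\sqrt k$.

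\item Any two overlapping scales, in the presence of any other scales, can be pulled apart without hurting any pair of items (Theorem~\ref{thm:local}). This contains the splitting theorem \cite[Theorem~3]{SSW}. It also proves the specialization observed in \cite[Section~5.2]{SSW}, for all positive weight functions.

\item Binary search is the best adaptive design for every weight function (Theorem~\ref{thm:adaptive}). This removes the monotonicity hypothesis from \cite[Theorem~6]{SSW} and settles the question in \cite[Remark~12]{SSW}.
\end{itemize}

\section{Related work}

\paragraph{Rating system design.}
The model comes from \cite{GJ}, which optimizes a large deviations rate for one scale. The closest work is \cite{SSW}. We borrow from it the splitting operation for two equal scales, the replacement of two ratings at a time, the decomposition of a Bernoulli difference into a bias and a symmetric part, and the binary search design. The scale $\sin^2(\pi\theta/2)$ in our asymptotic analysis inverts the classical arcsine transformation. It describes the optimal levels of \cite{GJ} under uniform matching, and it also appears in one-bit estimation~\cite{CV}.

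\paragraph{Population coding.}
Shao, Meister and Gjorgjieva~\cite{SMG} maximize the mutual information $I$ between a stimulus and a population of neurons with monotone response curves. They find that $e^I-1$ adds over the neurons. Their law resembles ours, but it concerns a different objective, and they assume that the dynamic ranges of the neurons are disjoint. Most of our work goes into proving that overlapping ranges cannot help.

\paragraph{Maximum diversity.}
Under Kendall's $\tau$, the best value of $1/(1-W)$ for one scale is the maximum diversity of a similarity kernel~\cite{LR}. For metric spaces glued at a point, magnitude minus one is additive \cite[Corollary~2.3.3]{Lei}, and maximum diversity minus one is subadditive \cite[Theorem~2.5]{ALMM}. Our construction uses Leinster's gluing of weights, together with a lemma showing that the glued weights are nonnegative. Our upper bound needs a different inequality, for a product of kernels along an arbitrary monotone curve. Its proof uses total positivity~\cite{Kar} and isotonic regression~\cite{BBBB}.

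\paragraph{Sums of Bernoulli variables.}
Moving two success probabilities apart while fixing their sum is a method of Hoeffding~\cite{Hoe} and Gleser~\cite{Gle}. Here it must be applied to two competing sums together, because changing only one of them can lower the ranking accuracy.

\section{Problem formulation}

Qualities are uniform on $[0,1]$. A scale is a nondecreasing map $\beta:[0,1]\to[0,1]$, and all ratings are independent given the qualities and the scales shown.

\paragraph{Designs.}
A \emph{budget} is a list $(m_1,\dots,m_\ell)$ of positive integers. A \emph{count design} with this budget chooses scales $\beta_1,\dots,\beta_\ell$ and collects $m_i$ ratings of each item on scale $\beta_i$. It ranks items by their total number $n(\theta)$ of positive ratings. Its accuracy on a pair $\theta_1<\theta_2$ is
\[
P(\theta_1,\theta_2):=\E\sgn\big(n(\theta_2)-n(\theta_1)\big).
\]
A \emph{general design} also chooses $\ell$ scales. It may decide which one to show next from the item's earlier ratings, possibly at random, provided that $\beta_i$ is used at most $m_i$ times per item. Let $\omega(\theta)$ be the resulting record of questions and answers. The design compares two records by any antisymmetric function $A$ with values in $[-1,1]$, and its accuracy is $P(\theta_1,\theta_2):=\E A(\omega(\theta_1),\omega(\theta_2))$. This covers counts, weighted scores and all orderings of response sequences.

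\paragraph{Platform objective.}
For an integrable weight function $w\ge0$, the objective is
\[
W:=2\int_{\theta_1<\theta_2}w(\theta_1,\theta_2)P(\theta_1,\theta_2)\,d\theta_1\,d\theta_2 .
\]
Kendall's $\tau$ is the case $w\equiv1$. There we call $1-W$ the \emph{error} and $W/(1-W)$ the \emph{odds}. Let $\Ws_m$ be the best Kendall objective of a count design with one scale and $m$ ratings. It is attained (Appendix~\ref{a:kernel}), and we fix a scale $\beta^{(m)}$ that attains it. Put
\[
R_m:=\frac{\Ws_m}{1-\Ws_m}.
\]
The step function with threshold $\frac12$ shows that $R_m\ge1$, and it is optimal for $m=1$ (see \cite{SSW} or Theorem~\ref{thm:adaptive}).

\paragraph{The error kernel.}
For $p\le q$, take independent $X\sim\Binom(m,p)$ and $Y\sim\Binom(m,q)$, and define
\[
G_m(p,q)=G_m(q,p):=1-\E\sgn(Y-X)=\PP[Y=X]+2\,\PP[Y<X].
\]
For example, $G_1(p,q)=1-|p-q|$, $G_m(0,q)=(1-q)^m$ and $G_m(p,1)=p^m$. The following properties are proved in Appendix~\ref{a:kernel}.

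\begin{lemma}[Error kernel]\label{lem:kernel}
The kernel $G_m$ is continuous and takes values in $[0,1]$. It equals $1$ exactly when $p=q$, and $0$ exactly when $\{p,q\}=\{0,1\}$. Moreover:
\begin{enumerate}
\item[(a)] $G_{a+b}(p,q)\ge G_a(p,q)G_b(p,q)$, with strict inequality if $0<p<q<1$.
\item[(b)] Every general design satisfies $1-P(\theta_1,\theta_2)\ge\prod_{i}G_{m_i}(\beta_i(\theta_1),\beta_i(\theta_2))$.
\item[(c)] If $p\le p'\le q\le q'$, then $G_m(p,q')G_m(p',q)\le G_m(p,q)G_m(p',q')$.
\end{enumerate}
\end{lemma}

\section{Local result: scales should not overlap}

Call a scale \emph{active} at $\theta$ if $0<\beta(\theta)<1$. We begin with an operation that removes the overlap between the active ranges of two scales.

\begin{theorem}\label{thm:local}
In any count design, pick two ratings, with scales $\beta$ and $\gamma$, and replace their scales by
\[
\min\{\beta+\gamma,1\}\qquad\text{and}\qquad\max\{\beta+\gamma-1,0\}.
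\]
Then $P(\theta_1,\theta_2)$ does not decrease for any $\theta_1<\theta_2$. It strictly increases if, before the replacement,
\begin{enumerate}
\item[(i)] $\beta$ and $\gamma$ are both active at $\theta_1$, or both active at $\theta_2$;
\item[(ii)] some scale of the design takes different values at $\theta_1$ and $\theta_2$; and
\item[(iii)] $P(\theta_1,\theta_2)<1$.
\end{enumerate}
\end{theorem}

The operation keeps the expected count of each item fixed and moves probability from the outcomes $0$ and $2$ to the outcome $1$. The other ratings contribute a nonnegative shift plus symmetric unimodal noise to the difference of the counts. In Appendix~\ref{a:local} we combine these facts to write the gain as a sum of nonnegative terms.\footnote{Our proof does not use the convolution lemma \cite[Lemma~9]{SSW}, which fails in the stated generality. Take $X_1\equiv1$ and $X_2\in\{\pm2\}$ with $\PP[X_2=2]=r^2\,\PP[X_2=-2]$. Their sum can equal $-1$ but not $1$. The splitting theorem of \cite{SSW} is correct, and follows from Theorem~\ref{thm:local}.}

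Repeating the operation removes all overlaps. For a nondecreasing $S:[0,1]\to[0,\ell]$, define the \emph{stack} of $S$ to be the $\ell$ scales $\min\{\max\{S-i+1,0\},1\}$, $i=1,\dots,\ell$.

\begin{corollary}[Specialization]\label{cor:stack}
Consider count designs with $\ell$ scales and $m$ ratings per scale. The stack of $\beta_1+\dots+\beta_\ell$ is at least as accurate as $\beta_1,\dots,\beta_\ell$ on every pair of qualities. Hence some stack is optimal for each weight function. If $w>0$ almost everywhere, then every optimal design has at most one active scale at almost every quality.
\end{corollary}

\section{Global result: the odds add up}

\subsection{The optimal design for every budget}

Extend each $\beta^{(m)}$ to the real line by $0$ on $(-\infty,0)$ and by $1$ on $(1,\infty)$.

\begin{theorem}\label{thm:main}
Let $w$ be Kendall's $\tau$, let $(m_1,\dots,m_\ell)$ be any budget, and put $D:=1+\sum_iR_{m_i}$. The maximum objective over all general designs with this budget is
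\[
W=1-\frac1D,\qquad\text{that is,}\qquad \frac{W}{1-W}=R_{m_1}+\dots+R_{m_\ell}.
\]
It is attained by the count design with scales
\begin{equation}\label{eq:design}
\beta_i(\theta)=\beta^{(m_i)}\!\left(\frac{D\theta-\sum_{j<i}R_{m_j}}{1+R_{m_i}}\right),\qquad i=1,\dots,\ell .
\end{equation}
\end{theorem}

In particular, the order in which the scales are laid along the quality axis does not matter. The platform also loses nothing by forgetting which question produced which answer. For Kendall's $\tau$ and a given budget, this solves the problem of jointly designing scales and aggregation raised in \cite[Section~7]{SSW}.

The construction rests on the fact that $\beta^{(m)}$ has long flat pieces at both ends. They are long enough that the active ranges in \eqref{eq:design} do not overlap, and the objective can then be computed exactly (Appendix~\ref{a:attain}). The upper bound follows by integrating Lemma~\ref{lem:kernel}(b) and applying the next inequality.

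\begin{proposition}[Product inequality]\label{prop:product}
For any scales $\beta_1,\dots,\beta_\ell$ and any budget,
\[
\int_0^1\!\!\int_0^1\prod_{i=1}^\ell G_{m_i}\big(\beta_i(\theta),\beta_i(\theta')\big)\,d\theta\,d\theta'\ \ge\ \frac1{1+\sum_iR_{m_i}} .
\]
\end{proposition}

The proof, in Appendix~\ref{a:product}, has four steps.
\emph{Step 1: accounting.} We discretize so that one scale moves at a time, and bound the odds by a sum of rewards, one for each move.
\emph{Step 2: monotone projection.} We try to reproduce the rewards of one scale with that scale alone. Doing so directly could require a negative mass of items, which an isotonic regression removes without lowering the total reward.
\emph{Step 3: comparison.} Lemma~\ref{lem:kernel}(c) shows that the resulting items are confused with one another no more than the accounting assumes.
\emph{Step 4: a single-scale design.} It follows that the rewards of scale $i$ sum to at most $R_{m_i}$.

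\subsection{The value of an additional scale}

For $1\le\ell\le k$, let $W_{k,\ell}$ be the best Kendall objective over budgets with $\ell$ parts that sum to $k$. By Theorem~\ref{thm:main}, it is the same for count designs and general designs.

\begin{corollary}\label{cor:rate}
We have $R_{a+b}<R_a+R_b$ for all $a,b\ge1$, and so $W_{k,1}<W_{k,2}<\dots<W_{k,k}$. Furthermore, $1-W_{k,\ell}=\Theta(1/\sqrt{k\ell})$ with absolute constants, and
\[
1-W_{k,\ell}=\frac{4+o(1)}{\pi^{3/2}\sqrt{k\ell}}\qquad\text{as }k/\ell\to\infty .
\]
\end{corollary}

The proof is in Appendix~\ref{a:rate}. When ratings are plentiful, using $\ell$ questions is thus worth as much as having $\ell$ times as many users.

Theorem~\ref{thm:main} also turns numerical values for one scale into values for any budget. As an illustration, the estimate $\Ws_5\approx0.707$ in \cite{SSW} gives $0.828$ for the budget $(5,5)$, against $\Ws_{10}\approx0.785$. The estimates $\Ws_2\approx0.576$ and $\Ws_3\approx0.637$ give $0.731$ for $(2,2)$ and $0.734$ for $(1,3)$, which suggests that equal sharing is not always best.

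\section{Adaptive rating scales for every weight function}

In the adaptive model of \cite{SSW}, a design is a binary tree of depth $k$ with a scale at each internal node, and items are ranked by the leaves they reach. For a partition of $[0,1]$ into $n$ ordered intervals, consider the objective obtained when $P=1$ for pairs in different intervals and $P=0$ otherwise. Let $V_n(w)$ be its maximum, which exists by continuity in the endpoints.

\begin{theorem}\label{thm:adaptive}
For every weight function and every aggregation rule, a tree of depth $k$ has objective at most $V_{2^k}(w)$, and $k$ non-adaptive ratings have objective at most $V_{k+1}(w)$. These values are attained by binary search and by counting the responses to $k$ step functions, respectively.
\end{theorem}

\begin{proof}
Both are general designs with $N$ scales, each used at most once per item, where $N=2^k-1$ or $N=k$. Let $S:=\sum_v\beta_v$ be the sum of all $N$ scales. For $\theta_1<\theta_2$, Lemma~\ref{lem:kernel}(b) gives
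\[
P(\theta_1,\theta_2)\le1-\prod_v\big(1-\beta_v(\theta_2)+\beta_v(\theta_1)\big)\le\min\{1,\,S(\theta_2)-S(\theta_1)\}.
\]
Let $U$ be uniform on $[0,1)$. The nondecreasing map $\theta\mapsto\lfloor S(\theta)+U\rfloor$ partitions $[0,1]$ into at most $N+1$ intervals. It separates $\theta_1$ from $\theta_2$ with probability exactly $\min\{1,S(\theta_2)-S(\theta_1)\}$. So $W$ is at most the expected objective of this random partition, which is at most $V_{N+1}(w)$.

For attainment, take an optimal partition and use step functions at its endpoints, as in \cite{SSW}. Asking all $k$ of them identifies one of $k+1$ intervals. A binary search of depth $k$ identifies one of $2^k$.
\end{proof}

Binary search has Kendall error $2^{-k}$, but it needs $2^k-1$ different questions. Theorem~\ref{thm:main} shows that an exponentially small error requires exponentially many.

\begin{corollary}[Adaptivity with few questions]
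Let $k\ge4$ and $\ell<2^{\lfloor k/2\rfloor}$. If $k$ ratings per item are collected adaptively from a pool of $\ell$ scales chosen by the platform, the smallest possible Kendall error is $\Theta(1/(\ell\sqrt k))$.
\end{corollary}

\begin{proof}
Such a design respects the budget $(k,\dots,k)$, so its error is at least $1/(1+\ell R_k)$.

Conversely, take the scales \eqref{eq:design} with every $m_i=m:=\lfloor k/4\rfloor$. Treat a fictitious scale $0$ as always positive and a fictitious scale $\ell+1$ as always negative. Bisection uses at most $\lceil\log_2(\ell+1)\rceil\le k/2$ ratings to find $j$ with a positive answer on scale $j$ and a negative answer on scale $j+1$. The active ranges are ordered (Appendix~\ref{a:attain}). Hence, for all but finitely many qualities, the scales before $j$ equal $1$ and those after $j+1$ equal $0$. Collecting $m$ fresh ratings on each real scale among $j$ and $j+1$ therefore simulates the count design exactly. The error is $1/(1+\ell R_m)$. Finally, $R_m$ and $R_k$ are both $\Theta(\sqrt k)$ by Corollary~\ref{cor:rate}.
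\end{proof}

\section{Conclusion and discussion}

Under Kendall's $\tau$, designing several scales is no harder than designing one. The platform solves the single-scale problem for each group of users, places the solutions side by side as in \eqref{eq:design}, and counts positive answers.

\paragraph{Limitations.}
Our formula is in terms of the numbers $R_m$, which we evaluate only asymptotically. As in \cite{SSW}, every nondecreasing scale is assumed to be available. If only some scales can be implemented, the upper bounds remain valid but need not be attained.

\paragraph{Open questions.}
For general weight functions, Corollary~\ref{cor:stack} assumes equal sharing and ranking by counts. We do not know the optimal design for such weights without these assumptions. It would also be interesting to find the best budget for each finite $k$ and $\ell$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:kernel} and a variational formula}\label{a:kernel}

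For distributions $\mathsf P,\mathsf Q$ on a finite set, define the overlap
\[
O(\mathsf P,\mathsf Q):=\sum_{x,y}\min\{\mathsf P(x)\mathsf Q(y),\,\mathsf Q(x)\mathsf P(y)\}.
\]
It lies in $[0,1]$ and equals $1$ only if $\mathsf P=\mathsf Q$. Suppose that $\mathsf P$ and $\mathsf Q$ are the laws of $m$ independent ratings with success probabilities $p\le q$. Then $\mathsf P(x)\mathsf Q(y)\le\mathsf Q(x)\mathsf P(y)$ whenever $y$ has at most as many ones as $x$, with equality if the two numbers agree. Hence $O(\mathsf P,\mathsf Q)=G_m(p,q)$. The opening assertions follow, because $G_m$ is a polynomial on $\{p\le q\}$ and a tie has positive probability unless $(p,q)=(0,1)$.

\emph{Part (a).} For nonnegative numbers, $\min\{uu',vv'\}\ge\min\{u,v\}\min\{u',v'\}$. Thus
\begin{equation}\label{eq:overlap}
O(\mathsf P\otimes\mathsf P',\mathsf Q\otimes\mathsf Q')\ge O(\mathsf P,\mathsf Q)\,O(\mathsf P',\mathsf Q').
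\end{equation}
The first inequality is strict when $0<u<v$ and $0<v'<u'$. Such a term occurs if $0<p<q<1$.

\emph{Part (b).} For each item, draw in advance $m_i$ ratings on every scale $\beta_i$, and let the design read them as it needs them. Let $\mathsf P$ and $\mathsf Q$ be the laws of these arrays at $\theta_1$ and $\theta_2$. Averaging over the randomness of the design turns $A$ into an antisymmetric function $\bar A$ of the two arrays, with $|\bar A|\le1$. Therefore
\[
P(\theta_1,\theta_2)=\frac12\sum_{x,y}\bar A(x,y)\big(\mathsf P(x)\mathsf Q(y)-\mathsf Q(x)\mathsf P(y)\big)\le1-O(\mathsf P,\mathsf Q).
\]
Now apply \eqref{eq:overlap}.

\emph{Part (c).} Let $h:=1+\sgn$, and let $b_p$ be the mass function of $\Binom(m,p)$. For $p\le q$ we have $G_m(p,q)=\sum_{x,y}b_p(x)h(x-y)b_q(y)$. The kernel $b_p(x)$ has nonnegative $2\times2$ minors, by the monotone likelihood ratio property. So does $h(x-y)$. Indeed, for $x<x'$ and $y<y'$, either $h(x-y')=0$, or $h(x-y)=h(x'-y')=2$ is the maximum of $h$. By the Cauchy--Binet formula, the composed kernel has nonnegative $2\times2$ minors, which gives (c). \qed

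\paragraph{Variational formula.}
For a kernel $G$ and a finite nonnegative measure $\nu$ of mass $|\nu|$, write
\[
\En_G(\nu):=\iint G\,d\nu\,d\nu,\qquad F_G(\nu):=2|\nu|-\En_G(\nu).
\]
For a probability measure $\mu$, we have $\max_{t\ge0}F_G(t\mu)=1/\En_G(\mu)$. A single scale $\beta$ has Kendall error $\En_{G_m}(\mu)$, where $\mu$ is the law of $\beta(\theta)$. Every probability measure on $[0,1]$ arises in this way from its quantile function. By weak compactness the smallest error is attained, and
\begin{equation}\label{eq:var}
1+R_m=\max_{\nu\ge0}F_{G_m}(\nu).
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:stack}}\label{a:local}

Fix $\theta_1<\theta_2$. Let $p_i\le q_i$ be the success probabilities of the $i$-th rating at these qualities, with the two chosen ratings numbered $1$ and $2$. Let $Z$ be the contribution of all other ratings to $n(\theta_2)-n(\theta_1)$, and put $f_j:=\PP[Z=j]$.

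\begin{lemma}[The other ratings]\label{lem:rest}
We have $f_1\ge f_{-1}$, $f_2\ge f_{-2}$ and $f_0\ge f_{-2}$. If $f_0>0$, then $f_0>f_{-2}$. If $f_0>0$ and $p_i<q_i$ for some $i\ge3$, then $f_1>f_{-1}$.
\end{lemma}

\begin{proof}
We use the decomposition in the proof of \cite[Lemma~7]{SSW}. With probability $q_i-p_i$, the $i$-th difference is \emph{forced} to equal $1$. Otherwise it takes the values $-1,0,1$ with probabilities $c_i,1-2c_i,c_i$, where
\[
c_i=\frac{p_i(1-q_i)}{p_i+1-q_i}\le\frac{p_i+1-q_i}4\le\frac14 .
\]
Condition on the set of forced ratings, and let $g\ge0$ be its size. Then $Z=g+Z_0$, where $Z_0$ is symmetric with some support $\{-M,\dots,M\}$.

We claim that $d_j:=\PP[Z_0=j]-\PP[Z_0=j+1]$ is positive for $0\le j\le M$. This is clear for an empty sum. Adding a summand with parameter $0<c\le\frac14$ raises $M$ by one, replaces $d_0$ by $(1-3c)d_0+cd_1$, and replaces $d_j$ by $cd_{j-1}+(1-2c)d_j+cd_{j+1}$ for $j\ge1$. The claim follows by induction.

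So the conditional probability of $Z=j$ decreases in $|j-g|$, strictly until it vanishes. Averaging gives all assertions but the last. If $f_0>0$, some forced set of positive probability has $g\le M$. If this set has $g\ge1$, it contributes strictly to $f_1-f_{-1}$. If it is empty and $p_i<q_i$, then the forced set $\{i\}$ also has positive probability, and it contributes strictly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $X$ and $Y$ be the totals of the two chosen ratings at $\theta_1$ and $\theta_2$. Let $X^*$ and $Y^*$ be the totals after the replacement. The means $s:=p_1+p_2$ and $t:=q_1+q_2$ do not change. The law of $X^*$ on $\{0,1,2\}$ is that of $X$ plus $\varepsilon\cdot(-1,2,-1)$, and the law of $Y^*$ is that of $Y$ plus $\eta\cdot(-1,2,-1)$, where
\[
\varepsilon:=\min\{p_1p_2,(1-p_1)(1-p_2)\},\qquad \eta:=\min\{q_1q_2,(1-q_1)(1-q_2)\}.
\]
The second difference $\sgn(j+1)-2\sgn(j)+\sgn(j-1)$ is $-1$ at $j=1$, is $1$ at $j=-1$, and vanishes elsewhere. Replacing first $X$ and then $Y$, we find that the gain in accuracy is
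\[
\Delta=\varepsilon J(Y-1)+\eta J(1-X^*),\qquad J(V):=\PP[Z+V=1]-\PP[Z+V=-1].
\]
For $V\in\{-1,0,1\}$ independent of $Z$,
\begin{equation}\label{eq:J}
J(V)=\PP[V=0](f_1-f_{-1})+\PP[V=-1](f_2-f_{-2})+\E[V](f_0-f_{-2}).
\end{equation}
By Lemma~\ref{lem:rest}, $\Delta\ge(f_0-f_{-2})\Lambda$ with $\Lambda:=\varepsilon(t-1)+\eta(1-s)$. There are three cases.
\begin{itemize}
\item If $s\le t\le1$, then $\eta=q_1q_2\ge p_1p_2=\varepsilon$, so $\Lambda\ge\varepsilon(t-s)$.
\item If $1\le s\le t$, then $\eta=(1-q_1)(1-q_2)\le(1-p_1)(1-p_2)=\varepsilon$, so again $\Lambda\ge\varepsilon(t-s)$.
\item If $s<1<t$, then $\Lambda\ge\varepsilon(t-1)$.
\end{itemize}
Hence $\Delta\ge0$.

\emph{Strictness.} Condition (i) says that $\varepsilon>0$ or $\eta>0$. By the symmetry $(p_i,q_i)\mapsto(1-q_i,1-p_i)$, we may assume $\varepsilon>0$. If $f_0>0$ and $s<t$, then $(f_0-f_{-2})\Lambda>0$. If $f_0>0$ and $s=t$, then $\PP[Y=1]=\PP[X=1]>0$, and (ii) gives $f_1>f_{-1}$. The first term of \eqref{eq:J} then makes $\Delta$ positive.

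Suppose finally that $f_0=0$. The support of $Z$ is an integer interval and $\E Z\ge0$, so $Z\ge1$. Hence $\Delta\ge\varepsilon\,\PP[Z+Y=2]$. The support of $Z+Y$ is also an integer interval. It contains a value at least $3$ because $q_1,q_2>0$, and a value at most $2$ by (iii). So it contains $2$, and $\Delta>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stack}]
Using Theorem~\ref{thm:local} $m$ times applies the operation to two whole scales. Given a stack of $j$ scales and one more scale $\gamma$, apply it to $\gamma$ and the first scale of the stack. Keep the larger output, apply the operation to the smaller output and the second scale, and continue. The result is the stack of the sum of all $j+1$ scales. Induction proves the first assertion. An optimal design exists by Helly's selection theorem and dominated convergence, and its stack is optimal too.

Now let $w>0$ almost everywhere. Suppose that an optimal design has two scales that are both active on a set $E$ of positive measure, and let $S:=\sum_i\beta_i$. By the strict part of Theorem~\ref{thm:local}, almost every pair in $E\times[0,1]$ either has equal values of $S$ or is ranked correctly with probability one. Choose a continuity point $\theta_0\in E\cap(0,1)$ of $S$ such that this holds for $(\theta_0,\theta)$ for almost every $\theta$.

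Let $a$ and $b$ be the numbers of scales that equal $1$ and that are positive at $\theta_0$, respectively. Then $a<S(\theta_0)<b$, and $n(\theta_0)$ ranges from $ma$ to $mb$. Let $I$ be the interval on which $S=S(\theta_0)$. Perfect ranking forces $S\le a-1$ almost everywhere to the left of $I$, and $S\ge b+1$ almost everywhere to its right. By continuity at $\theta_0$, the interval $I$ has positive length.

Change $S$ to $a$ on the left half of the closure of $I$, and to $b$ on the right half. The new function is nondecreasing. Compare its stack with the stack of $S$. Pairs outside the closure of $I$ are unaffected, and almost all pairs with exactly one member in $I$ are ranked perfectly. Pairs inside $I$ had accuracy $0$. They now have accuracy $1$ if they lie in different halves, and $0$ otherwise. This contradicts optimality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}\label{a:product}

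\paragraph{Setup.}
Replace each $\beta_i(\theta)$ by $\frac1K+(1-\frac2K)\beta_i(\lfloor K\theta\rfloor/K)$ and let $K\to\infty$. By dominated convergence, it suffices to treat the case where $(\beta_1,\dots,\beta_\ell)$ takes finitely many values in $(0,1)^\ell$. These values form a chain in the coordinatewise order. Insert intermediate points to obtain a chain $z_1<\dots<z_n$ in which each \emph{move} $z_j\to z_{j+1}$ raises exactly one coordinate. Write $z_j^c$ for coordinate $c$ of $z_j$, and put
\[
G(i,j):=\prod_{c=1}^\ell G_{m_c}(z_i^c,z_j^c)>0.
\]
Since $\max_tF_G(t\mu)=1/\En_G(\mu)$, it is enough to prove
\begin{equation}\label{eq:goal}
F_G(\nu)\le1+\sum_cR_{m_c}
\end{equation}
for all nonnegative $\nu=(\nu_1,\dots,\nu_n)$. By continuity we may assume that every $\nu_j>0$.

If move $j$ raises coordinate $c$, then for $i\le j$,
\begin{equation}\label{eq:rho}
\rho_j(i):=\frac{G(i,j+1)}{G(i,j)}=\frac{G_{m_c}(z_i^c,z_{j+1}^c)}{G_{m_c}(z_i^c,z_j^c)} .
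\end{equation}
By Lemma~\ref{lem:kernel}(c), this ratio is nondecreasing in $i$. Hence $0<\rho_j(i)\le\rho_j(j)<1$.

\paragraph{Step 1: accounting.}
Define
\[
a_j:=\sum_{i<j}\nu_iG(i,j),\qquad b_j:=a_j+\nu_j,\qquad r_j:=\frac{a_{j+1}}{b_j}\quad(j<n).
\]
The number $r_j$ is a weighted average of the $\rho_j(i)$, so $0<r_j<1$. Let $\Phi(r,b):=(1-rb)^2-(1-b)^2$. Since $a_1=0$,
\[
F_G(\nu)=\sum_{j=1}^n\big(2\nu_j-\nu_j^2-2\nu_ja_j\big)=\sum_{j=1}^n\big((1-a_j)^2-(1-b_j)^2\big)\le1+\sum_{j<n}\Phi(r_j,b_j).
\]
We call $\Phi(r_j,b_j)$ the reward of move $j$. Fix a coordinate $c$, let $j_1<\dots<j_N$ be the moves that raise it, and write $s_t:=r_{j_t}$. To prove \eqref{eq:goal}, it suffices to show that
\begin{equation}\label{eq:onescale}
\sum_{t=1}^N\Phi(s_t,b_{j_t})\le R_{m_c}.
\end{equation}
This is trivial if $N=0$, so assume $N\ge1$.

\paragraph{Step 2: monotone projection.}
Let $\Pi_1:=1$, $\Pi_{t+1}:=s_t\Pi_t$ and $y_t:=b_{j_t}/\Pi_t$. Completing the square gives, for every real $\xi$,
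\[
\Phi(s_t,\Pi_t\xi)=C_t-(\Pi_t^2-\Pi_{t+1}^2)(\xi-y_t^*)^2,\qquad y_t^*:=\frac1{\Pi_t+\Pi_{t+1}},
\]
where $C_t$ does not depend on $\xi$. Give $\mathbb R^N$ the Euclidean norm with the positive weights $\Pi_t^2-\Pi_{t+1}^2$. Let $\hat y$ be the projection of $y$ onto the closed convex cone of nondecreasing sequences. The sequence $y^*$ is increasing, so it lies in this cone, and therefore $\|\hat y-y^*\|\le\|y-y^*\|$. With $B_t:=\Pi_t\hat y_t$, this says that
\begin{equation}\label{eq:project}
\sum_{t=1}^N\Phi(s_t,b_{j_t})\le\sum_{t=1}^N\Phi(s_t,B_t).
\end{equation}

We need two properties of $\hat y$. First, $\hat y_t\ge\min_uy_u>0$, since raising all smaller entries to this minimum would preserve monotonicity and reduce the distance to $y$. Second, if $\hat y_t<\hat y_{t+1}$, then we can slightly raise $\hat y_t$ or slightly lower $\hat y_{t+1}$ within the cone. Optimality then gives $y_t\le\hat y_t$ and $\hat y_{t+1}\le y_{t+1}$. So in all cases
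\begin{equation}\label{eq:ratio}
\frac{\hat y_t}{\hat y_{t+1}}\ge\min\Big\{1,\frac{y_t}{y_{t+1}}\Big\}\qquad(t<N).
\end{equation}
Put $A_1:=0$, and for $t\le N$ put $A_{t+1}:=s_tB_t$ and $\lambda_t:=B_t-A_t$. Then $\lambda_1=\hat y_1$ and $\lambda_{t+1}=\Pi_{t+1}(\hat y_{t+1}-\hat y_t)$, so all $\lambda_t$ are nonnegative.

\paragraph{Step 3: comparison.}
Set $j_0:=0$ and $j_{N+1}:=n$. For $1\le u\le N+1$, let $x_u$ be the common value of $z_i^c$ for $j_{u-1}<i\le j_u$. Write $g(u,v):=G_{m_c}(x_u,x_v)$. The goal of this step is
\begin{equation}\label{eq:compare}
\sum_{u<v}\lambda_ug(u,v)\le A_v\qquad(1\le v\le N+1).
\end{equation}
For $u\le t\le N$, define
\[
M_t(u):=\frac{\hat y_t}{y_t}\sum_{j_{u-1}<i\le j_u}\nu_iG(i,j_t),\qquad
M_t'(u):=\frac{\hat y_t}{y_t}\sum_{j_{u-1}<i\le j_u}\nu_iG(i,j_t+1).
\]
These measures on $\{1,\dots,t\}$ have total masses $B_t$ and $A_{t+1}$, respectively. By \eqref{eq:rho},
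\begin{equation}\label{eq:Mprime}
M_t'(u)=M_t(u)\,\frac{g(u,t+1)}{g(u,t)} .
\end{equation}
We first show that
\begin{equation}\label{eq:cdf}
\sum_{u\le h}M_{t+1}(u)\le\sum_{u\le h}M_t'(u)\qquad(h\le t<N).
\end{equation}
For $i\le j_t$, let $\alpha_i:=\nu_iG(i,j_t+1)$ and $\varphi_i:=G(i,j_{t+1})/G(i,j_t+1)$. Each $\varphi_i$ is a possibly empty product of ratios \eqref{eq:rho}, so it is at most $1$ and nondecreasing in $i$. Let $\bar\varphi\le1$ be the average of $\varphi_1,\dots,\varphi_{j_t}$ with weights $\alpha_i$. We have
\[
\sum_{i\le j_t}\alpha_i=\Pi_{t+1}y_t,\qquad \sum_{i\le j_t}\alpha_i\varphi_i\le b_{j_{t+1}}=\Pi_{t+1}y_{t+1}.
\]
Hence $\bar\varphi\,y_t/y_{t+1}\le\min\{1,y_t/y_{t+1}\}\le\hat y_t/\hat y_{t+1}$ by \eqref{eq:ratio}. Since $\varphi$ is nondecreasing, its weighted average over any initial segment is at most $\bar\varphi$. Therefore
\[
\sum_{u\le h}M_{t+1}(u)=\frac{\hat y_{t+1}}{y_{t+1}}\sum_{i\le j_h}\alpha_i\varphi_i
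\le\frac{\hat y_{t+1}}{y_{t+1}}\,\bar\varphi\sum_{i\le j_h}\alpha_i
\le\frac{\hat y_t}{y_t}\sum_{i\le j_h}\alpha_i=\sum_{u\le h}M'_t(u),
\]
which is \eqref{eq:cdf}.

The measures $M_{t+1}$ and $M_t'+\lambda_{t+1}\delta_{t+1}$ both have mass $B_{t+1}$. By \eqref{eq:cdf}, every nondecreasing function has at least as large an integral under the first as under the second. Fix $2\le v\le N+1$, and for $t<v$ let
\[
Q_t:=\sum_{u\le t}M_t(u)\,\frac{g(u,v)}{g(u,t)} .
\]
For $t+1<v$, the function $u\mapsto g(u,v)/g(u,t+1)$ is nondecreasing on $\{1,\dots,t+1\}$ by Lemma~\ref{lem:kernel}(c). Integrating it and using \eqref{eq:Mprime} gives
\[
Q_{t+1}\ge Q_t+\lambda_{t+1}\,g(t+1,v).
\]
Also $Q_1=\lambda_1g(1,v)$, and $Q_{v-1}=A_v$ by \eqref{eq:Mprime}. Summing proves \eqref{eq:compare}, the case $v=1$ being trivial.

\paragraph{Step 4: a single-scale design.}
Let $T$ be the largest index in $\{1,\dots,N+1\}$ with $A_T\le1$. It exists because $A_1=0$. Let $\tilde\lambda$ be the nonnegative measure with mass $\tilde\lambda_v:=\lambda_v$ at $x_v$ for $v<T$, and mass $\tilde\lambda_T:=1-A_T$ at $x_T$. By \eqref{eq:var} and \eqref{eq:compare},
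\begin{align*}
1+R_{m_c}\ge F_{G_{m_c}}(\tilde\lambda)&\ge\sum_{v\le T}\big(2\tilde\lambda_v-\tilde\lambda_v^2-2\tilde\lambda_vA_v\big)\\
&=\sum_{v<T}\big((1-A_v)^2-(1-B_v)^2\big)+(1-A_T)^2=1+\sum_{t<T}\Phi(s_t,B_t).
\end{align*}
For $T\le t\le N$ we have $B_t>s_tB_t=A_{t+1}>1$, so $\Phi(s_t,B_t)<0$. Thus $\sum_{t\le N}\Phi(s_t,B_t)\le R_{m_c}$. Together with \eqref{eq:project}, this proves \eqref{eq:onescale} and the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:attain}

By Lemma~\ref{lem:kernel}(b) and Proposition~\ref{prop:product}, every general design has error at least $1/D$. It remains to evaluate the design \eqref{eq:design}.

\begin{lemma}[Flat ends]\label{lem:ends}
Let $\nu$ be $1+R_m$ times the law of $\beta^{(m)}(\theta)$, and let $u(p):=\int G_m(p,q)\,d\nu(q)$. Then $u=1$ on $\supp\nu$, and $\nu$ has atoms of mass at least $\frac12$ at $0$ and at $1$.
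\end{lemma}

\begin{proof}
The measure $\nu$ attains the maximum in \eqref{eq:var}. Adding a small atom at $p$ shows that $u(p)\ge1$. Since $\int u\,d\nu=\En_{G_m}(\nu)=|\nu|$ and $u$ is continuous, $u=1$ on the support.

The support is not $\{0\}$, because $R_m\ge1$. Take $x>0$ in the support, and put
\[
\gamma:=G_m(0,x)<1,\qquad\alpha:=\nu([0,x)),\qquad f:=\int_{[x,1]}G_m(x,q)\,d\nu(q).
\]
By Lemma~\ref{lem:kernel}(c) with the two middle points equal, $G_m(0,q)\le\gamma G_m(x,q)$ for $q\ge x$, and $G_m(q,x)\ge\gamma$ for $q\le x$. Hence
\[
1\le u(0)\le\alpha+\gamma f,\qquad 1=u(x)\ge\gamma\alpha+f .
\]
Eliminating $f$ gives $\alpha\ge1/(1+\gamma)\ge\frac12$. Take $x$ to be the smallest positive point of the support if there is one, and otherwise let $x\downarrow0$ within the support. In both cases $\nu(\{0\})\ge\frac12$. The symmetry $G_m(1-p,1-q)=G_m(p,q)$ gives the atom at $1$.
\end{proof}

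Let $\nu_i$ and $u_i$ be as in Lemma~\ref{lem:ends} for $m=m_i$, and put $L_i:=\sum_{j<i}R_{m_j}$. By the lemma, the scale $\beta_i$ in \eqref{eq:design} equals $0$ when $D\theta<L_i+\frac12$ and equals $1$ when $D\theta>L_{i+1}+\frac12$. So for all but finitely many $\theta$, the vector of scale values has the form
\[
e_i(p):=(1,\dots,1,p,0,\dots,0),\qquad\text{with $p$ in position $i$}.
\]
Regard $\nu_i$ as a measure on the segment $e_i([0,1])$, and let $\nu$ be $D$ times the law of the vector of scale values. The junction $e_i(1)=e_{i+1}(0)$ is occupied for $D\theta$ between $L_{i+1}+1-\nu_i(\{1\})$ and $L_{i+1}+\nu_{i+1}(\{0\})$. Its mass is thus $\nu_i(\{1\})+\nu_{i+1}(\{0\})-1$. Away from the junctions, $\nu$ agrees with $\sum_j\nu_j$. Consequently, for every $i$,
\begin{equation}\label{eq:glue}
\nu=\nu_i+\sum_{j>i}\big(\nu_j-\delta_{e_j(0)}\big)+\sum_{j<i}\big(\nu_j-\delta_{e_j(1)}\big).
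\end{equation}

Let $H$ be the symmetric kernel that gives $1-P$ for the count design. An item on an earlier segment never has a higher count than an item on a later one, and the two can tie only if the segments are adjacent. Hence
\[
H(e_i(p),e_j(q))=\begin{cases}
G_{m_i}(p,q)&j=i,\\
G_{m_i}(p,1)\,G_{m_j}(0,q)&j=i+1,\\
0&j\ge i+2.
\end{cases}
\]
Since $u_j(0)=u_j(1)=1$, the function $H(e_i(p),\cdot)$ has integral zero against each bracket in \eqref{eq:glue}. Its integral against $\nu$ is therefore $u_i(p)$, which equals $1$ for $p\in\supp\nu_i$. As $0\le\nu\le\sum_i\nu_i$, we get $\En_H(\nu)=|\nu|=D$. The error of the design is $\En_H(\nu)/D^2=1/D$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{a:rate}

\paragraph{Strict subadditivity.}
Let $\mu$ be the law of $\beta^{(a+b)}(\theta)$. If its support has at most two points, the error is at least $\frac12$. If it has three points, the diagonal contributes at least $\frac13$ to the error, and some off-diagonal term is positive. In both cases $R_{a+b}<2\le R_a+R_b$. Otherwise the support contains two distinct points of $(0,1)$. Lemma~\ref{lem:kernel}(a), continuity and Proposition~\ref{prop:product} then give
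\[
\frac1{1+R_{a+b}}=\En_{G_{a+b}}(\mu)>\En_{G_aG_b}(\mu)\ge\frac1{1+R_a+R_b}.
\]
Splitting one part of an optimal budget now shows that $W_{k,\ell}<W_{k,\ell+1}$ for $\ell<k$.

\paragraph{Growth of $R_m$.}
We show that $R_m/\sqrt m\to\kappa:=\pi^{3/2}/4$. For $x,y\in[0,\frac\pi2]$, let $g_m(x,y):=G_m(\sin^2x,\sin^2y)$. By Appendix~\ref{a:kernel}, $g_m$ is the sum of the pointwise minima of two distributions whose Bhattacharyya coefficient is $\cos^{2m}(x-y)$. The inequality $\min\{u,v\}\le\sqrt{uv}$ and the Cauchy--Schwarz inequality give the standard bounds
\begin{equation}\label{eq:bhatt}
\tfrac12\cos^{4m}(x-y)\le g_m(x,y)\le\cos^{2m}(x-y)\le e^{-m(x-y)^2}.
\end{equation}
Fix $0<\eta<\frac\pi4$ and $L>0$. Uniformly for $x,y\in[\eta,\frac\pi2-\eta]$ with $\sqrt m|x-y|\le L$, the difference of the two binomial counts has variance of order $m$, and its mean is $\sqrt{2m}\,|x-y|+o(1)$ standard deviations from zero. By the Berry--Esseen theorem, uniformly in this range,
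\begin{equation}\label{eq:clt}
g_m(x,y)=\erfc(\sqrt m\,|x-y|)+o(1).
\end{equation}
Let $\mu$ be uniform on $[0,\frac\pi2]$. Dominated convergence, \eqref{eq:bhatt} and \eqref{eq:clt} give
\[
\sqrt m\,\En_{g_m}(\mu)\to\frac2\pi\int_{\mathbb R}\erfc|v|\,dv=\frac1\kappa .
\]
Hence $\liminf R_m/\sqrt m\ge\kappa$.

For the upper bound we use \eqref{eq:var}. Because $g_m\ge0$, the value $F_{g_m}(\nu)$ is at most the sum of its values on the restrictions of $\nu$ to the parts of any partition. On an interval of length at most $1/(2\sqrt m)$, we have $g_m\ge\frac14$ by \eqref{eq:bhatt}, so $F_{g_m}\le4$ there. The two end intervals of length $\eta$ thus contribute at most $8(2\eta\sqrt m+1)$.

On the middle interval, we use $\erfc(v)=\int_0^\infty(h-v)_+\erfc''(h)\,dh$ for $v\ge0$, where $\erfc''(h)\ge0$. For large $m$, \eqref{eq:clt} implies
\[
g_m(x,y)\ge(1-\eta)\int_0^L\big(h-\sqrt m\,|x-y|\big)_+\erfc''(h)\,dh .
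\]
A uniformly shifted grid of mesh $h/\sqrt m$ puts $x$ and $y$ in the same cell with probability $(1-\sqrt m|x-y|/h)_+$. At most $\frac{\pi\sqrt m}{2h}+2$ of its cells meet $[0,\frac\pi2]$. By the Cauchy--Schwarz inequality for the masses of the cells, every probability measure $\mu$ on the middle interval satisfies
\[
\En_{g_m}(\mu)\ge(1-\eta)\int_0^L\frac{2h^2}{\pi\sqrt m+4h}\,\erfc''(h)\,dh .
\]
Therefore
\[
\limsup_{m\to\infty}\frac{R_m}{\sqrt m}\le16\eta+\left((1-\eta)\,\frac2\pi\int_0^Lh^2\erfc''(h)\,dh\right)^{-1}.
\]
Since $\int_0^\infty h^2\erfc''(h)\,dh=2/\sqrt\pi$, the right side tends to $\kappa$ as $L\to\infty$ and $\eta\to0$.

\paragraph{Optimizing the budget.}
By Theorem~\ref{thm:main}, the odds of $W_{k,\ell}$ are the maximum of $\sum_iR_{m_i}$ subject to $\sum_im_i=k$. For each $\varepsilon>0$ there is $C_\varepsilon$ with $R_m\le(\kappa+\varepsilon)\sqrt m+C_\varepsilon$ for all $m$. So the maximum is at most $(\kappa+\varepsilon)\sqrt{k\ell}+C_\varepsilon\ell$. A balanced budget shows that it is at least $\ell\min\{R_{\lfloor k/\ell\rfloor},R_{\lceil k/\ell\rceil}\}$. Since $R_m\ge1$, $R_m\sim\kappa\sqrt m$ and $\ell=\sqrt{k\ell}\cdot\sqrt{\ell/k}$, both estimates of $1-W_{k,\ell}$ follow. \qed

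\end{document}
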